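# Evaluating Misspecified D-Learning Regimes with Gaussian Covariates: The Minimax Rate and a Conditional Computational Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

D-learning fits a linear treatment regime by least squares. Li, Zhang and Zhou proposed a semi-supervised version whose coefficients are $\sqrt n$-consistent in fixed dimension, even under misspecification. We determine how far this accuracy extends to the value of the target regime when the dimension $p$ grows. We consider a balanced randomized trial with $n$ labeled subjects, centered Gaussian covariates, bounded outcomes, a linear signal bounded away from zero, and $2\le p\le n/20$. The treatment effect is otherwise arbitrary. For every unlabeled sample size, the minimax error has exact order
$$\frac{p^{1/4}}{\sqrt n}+\min\Big\{\Big(\frac pn\Big)^{3/4}\frac{(\log\ell)^{1/2}}{\ell^{1/4}},\ \Big(\frac{p}{n\ell}\Big)^{1/2}\Big\},\qquad \ell=\log(8p).$$
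When $p\asymp n^\gamma$ with $0<\gamma<1$, this is polynomially faster than the plug-in rate $\sqrt{p/n}$. Our estimator uses an exhaustive search. If continuous learning with errors is hard and $p$ grows polynomially in $n$, no polynomial-time estimator improves on the plug-in rate by a power of $p$.

**KEYWORDS:** Precision medicine, Direct learning, Semi-supervised inference, Minimax lower bound, Statistical–computational gap

## 1 | INTRODUCTION

Precision medicine assigns treatments according to patient characteristics. An individualized treatment regime (ITR) is judged by its value, the mean outcome if the whole population followed it. Outcomes are expensive to collect, so an investigator may want to know what value a learning method will eventually reach before paying for more of them.

D-learning [1] regresses a transformed outcome on the covariates and treats according to the sign of the fit. Building on Chakrabortty and Cai [2], Li, Zhang and Zhou [3] brought in unlabeled covariates by imputing the transformed outcome along the fitted least-squares index. Their $\sqrt n$ theory allows a misspecified linear model but fixes the dimension. They argue from simulations that the method remains effective as the dimension increases. Under misspecification, however, the coefficients do not determine the value. It also depends on the treatment effect near the decision boundary, whose position is known only to within $\sqrt{p/n}$.

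Earlier work on this kind of evaluation in high dimension relies on a model or on squared loss. Kong, Valiant and Brunskill [4] and Lee et al. [5] estimated the optimal value under correctly specified linear outcome models. Kong and Valiant [6] estimated the best linear prediction error without a model, but their classification results assume a logistic link. They list other losses and more general settings as open directions. Without an outcome model, the best guarantee we know for the value is the plug-in rate $\sqrt{p/n}$, which follows from Lipschitz continuity in the coefficients. For general Lipschitz functionals of a Gaussian mean, that rate cannot be improved polynomially [7].

In this paper, we find the exact minimax rate for the value of the D-learning target. We assume a balanced trial, centered Gaussian covariates, bounded outcomes, a nonvanishing linear signal and $p\le n/20$. The rate has three regimes. The lower bound holds with unlimited unlabeled data, and the upper bound uses none. In particular, uniform $\sqrt n$ accuracy is possible exactly when $p$ stays bounded. Under a standard cryptographic assumption, we also show that the polynomial improvement over the plug-in rate is unavailable to efficient algorithms.

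Section 2 defines the problem and the estimator, and Section 3 states the main results. Section 4 gives the least favorable examples. Section 5 treats smooth imputation functions and related settings, and Section 6 discusses limitations. The main proofs are in the supporting information.

## 2 | METHODOLOGY

### 2.1 | Preliminaries

Let $X\in\mathbb R^p$ be the covariates and $\mathbf X=(1,X^T)^T$. The treatment $A$ is uniform on $\{-1,1\}$ and independent of $X$, and $Y$ is the outcome. We observe $n$ independent copies of $(X,A,Y)$ and $N$ further copies of $X$. The case $N=\infty$ means that the law of $X$ is known.

Put $Z=2AY$, so that $E[Z\mid X]$ is the conditional average treatment effect. Write $\beta=(c,b)$ for an intercept and a slope. As in [3], the target $\beta_0=(c_0,b_0)$ solves $E[\mathbf X(Z-\mathbf X^T\beta)]=0$. The regime $\operatorname{sign}(\mathbf X^T\beta)$ has value
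$$V(\beta)=2E[Y\,I\{A=\operatorname{sign}(\mathbf X^T\beta)\}]=EY+\tfrac12E[Z\operatorname{sign}(\mathbf X^T\beta)].$$
We estimate $V_0=V(\beta_0)$. Let $T_0=\mathbf X^T\beta_0$, and let $m(s)=E[Z\mid T_0=s]$ be the imputation function of [3]. Then $V_0=EY+\frac12E[m(T_0)\operatorname{sign}T_0]$.

Throughout, $\zeta$ is a standard normal variable, and
$$\tau=\sqrt{p/n},\quad \ell=\log(8p),\quad h=\frac{\tau}{\sqrt\ell},\quad r_1=\frac{p^{1/4}}{\sqrt n},\quad r_2=\min\{\tau\sqrt{h\log\ell},\,h\}.$$

### 2.2 | Value Estimation

We split the sign function into a smooth part and a remainder concentrated near zero, and estimate their contributions separately. The tuning constants $M\ge1$ and $C_0$ are fixed in the proofs. Put $\rho=M\tau$.

**Pilot estimators.** Form eight labeled folds of size $n_1=\lfloor n/8\rfloor$. Given a pair of folds, let $\hat c$ and $\bar b$ be the averages of $Z$ and $XZ$ on the first. Let $\hat\Omega=(n_1-p-1)(\sum X_iX_i^T)^{-1}$ be computed on the second, and set $\hat\beta=(\hat c,\hat\Omega\bar b)$. Six folds give three independent pilots $\hat\beta_j=(\hat c_j,\hat b_j)$.

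Let $\hat\Sigma$ be the average of $XX^T$ on the seventh fold. Write $\langle x,y\rangle=x^T\hat\Sigma y$, and let $\|\cdot\|$ be the associated norm, extended to tuples by adding squares. Let $\mathbb P$ denote the average over the eighth fold.

**The smooth part.** Fix an even Schwartz function $\kappa$ whose Fourier transform $\hat\kappa$ is supported in $[-1,1]$ and equals one near zero. For $\lambda>0$ and $t\ge0$, let $\kappa_t$ have Fourier transform $\hat\kappa(\xi/\lambda)e^{t\xi^2/2}$, and put $\psi_t=\operatorname{sign}*\kappa_t$. Then
$$E\psi_t(s+\sqrt t\,\zeta)=\psi_0(s).\tag{1}$$
Thus $\psi_t$ undoes Gaussian noise of variance $t$ in the index. We estimate that variance by $\hat t$, the number $\langle\hat b_1-\hat b_2,\hat b_1-\hat b_3\rangle$ clipped to $[0,\rho^2]$. Define
$$\hat L=\mathbb P\{Z\psi_{\hat t}(\mathbf X^T\hat\beta_1)\}.$$
Unless stated otherwise, $\lambda=\sqrt\ell/(2\rho)=1/(2Mh)$.

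**The remainder.** Put
$$R=\operatorname{sign}-\psi_0,\qquad H(\beta)=E[ZR(\mathbf X^T\beta)],\qquad \hat H(\beta)=\mathbb P\{ZR(\mathbf X^T\beta)\}.$$
If $r_2=h$, set $\tilde H=0$. Otherwise we look for a low-dimensional summary of $\beta$ that nearly determines $\hat H$ on the ball $B=\{\beta:\|\beta-\hat\beta_1\|\le\rho\}$.

For a subspace $F\subseteq\mathbb R^p$, let $\hat P_F$ be the $\hat\Sigma$-orthogonal projection onto $F$. Define
$$\hat\Pi_F\beta=(c,\ \hat P_Fb,\ \|b-\hat P_Fb\|),$$
$$J(F)=\sup_{\beta,\beta'\in B}\big\{|\hat H(\beta)-\hat H(\beta')|-C_0\|\hat\Pi_F\beta-\hat\Pi_F\beta'\|\big\}.$$
Let $\hat F$ minimize $J$ among subspaces that contain $\hat b_1$ and have dimension at most $d=\lceil\sqrt p\rceil$. Estimate the summary of $\beta_0$ by
$$\hat\pi=\Big(\hat c_2,\ \hat P_{\hat F}\hat b_2,\ \langle\hat b_2-\hat P_{\hat F}\hat b_2,\ \hat b_3-\hat P_{\hat F}\hat b_3\rangle_+^{1/2}\Big).$$
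Let $\tilde\beta$ minimize $\|\hat\Pi_{\hat F}\beta-\hat\pi\|$ over $B$, and set $\tilde H=\hat H(\tilde\beta)$. Both minimizations need only be accurate to $1/n$. The final estimator is
$$\hat V=\mathbb PY+\tfrac12(\hat L+\tilde H).$$

**Remark 1.** The first step uses a deconvolution kernel [8]. Sawaya, Uematsu and Imaizumi [9] applied such kernels to an estimated index in correctly specified single-index models. We assume neither a single index nor smoothness. The second step rests on the energy increment argument of Frieze and Kannan [10]. A related reduction to influential directions appears in agnostic halfspace learning [11]. Here the argument is localized to the decision boundary, and the length of the discarded component is estimated separately.

## 3 | THEORETICAL RESULTS

**Assumption 1.** (i) $X\sim N(0,\Sigma)$ with $\Sigma$ positive definite and otherwise arbitrary. (ii) $|Y|\le1/2$. (iii) $b_0^T\Sigma b_0\ge1/64$. (iv) $2\le p\le n/20$.

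Let $\mathcal P$ be the class of laws satisfying (i)–(iii). Fix $\alpha\in(0,1/4]$ and define the minimax error
$$\varepsilon^*(n,N,p)=\inf\Big\{x:\ \sup_{P\in\mathcal P}P(|\check V-V_0|>x)\le\alpha\text{ for some estimator }\check V\Big\}.$$
The letter $C$ denotes positive constants depending only on $\alpha$. All statements hold for $n$ larger than a constant depending only on $\alpha$.

Two lemmas control the two parts of $\hat V$.

**Lemma 1.** *Under Assumption 1, for each $\lambda>0$, with probability at least $1-\alpha/3$,*
$$|\hat L-E[Z\psi_0(T_0)]|\le Ce^{\lambda^2\rho^2}n^{-1/2}.$$

**Lemma 2.** *Suppose Assumption 1 holds and $r_2<h$. With probability at least $1-\alpha/3$, we have $\beta_0\in B$ and*
$$\sup_B|\hat H-H|+J(\hat F)\le C(r_1+r_2).$$

**Remark 2.** A well-chosen summary of dimension about $d$ determines $H$ on $B$ to within $\tau/\sqrt d$. Estimating its linear coordinates costs $\sqrt{d/n}$. The two errors balance at $d=\sqrt p$, where both equal $r_1$.

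**Theorem 1.** *Under Assumption 1, for every $0\le N\le\infty$,*
$$C^{-1}(r_1+r_2)\le\varepsilon^*(n,N,p)\le C(r_1+r_2).$$
*The upper bound is attained by $\hat V$, which uses no unlabeled data.*

The three regimes are as follows.

| Dimension | Order of the minimax error |
|---|---|
| $p\le\sqrt{n\ell}/\log\ell$ | $p^{1/4}n^{-1/2}$ |
| $\sqrt{n\ell}/\log\ell\le p\le n/(\ell\log^2\ell)$ | $(p/n)^{3/4}\ell^{-1/4}(\log\ell)^{1/2}$ |
| $n/(\ell\log^2\ell)\le p\le n/20$ | $(p/n)^{1/2}\ell^{-1/2}$ |

**Remark 3.** Theorem 1 also limits fitted regimes. For any estimator $\check\beta$, including those of [3], $n$ further labels estimate $V(\check\beta)$ to within $O_p(n^{-1/2})$. Hence, when $p\to\infty$, $V(\check\beta)-V_0$ cannot be $o_p(r_1+r_2)$ uniformly over $\mathcal P$. This does not conflict with the fixed-dimensional theorems of [3].

Omitting $\tilde H$ gives a polynomial-time estimator with error at most $Ch$, a logarithmic improvement on the plug-in rate. The next result shows that efficient estimators can do little better.

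**Assumption 2 (continuous learning with errors).** Let $\mathbf s$ be uniform on the sphere of radius $6\sqrt k$ in $\mathbb R^k$, and let the $G_i\sim N(0,I_k)$ be independent. In the *planted* case, $\Theta_i=\mathbf s^TG_i+\zeta_i \bmod 2\pi$ with independent standard normal $\zeta_i$. In the *null* case, the $\Theta_i$ are uniform and independent of everything else. No randomized polynomial-time algorithm, given polynomially many pairs $(G_i,\Theta_i)$, distinguishes the two cases with constant advantage for all large $k$.

Bruna et al. [12] proved that such an algorithm would yield a polynomial-time quantum algorithm approximating the shortest vector length of any $k$-dimensional lattice within a polynomial factor. In their normalization, our parameters are $\gamma=6\sqrt{k/(2\pi)}\ge2\sqrt k$ and $\beta=(2\pi)^{-1/2}$. As is customary for this problem, we ignore the rounding of real numbers.

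**Theorem 2.** *Suppose Assumption 2 holds. Fix $0<\eta\le1/2$, and let $p=p(n)$ be computable in polynomial time with $n^\eta\le p\le n/20$. Even when $\Sigma$ is known, no randomized polynomial-time estimator $\check V$ satisfies*
$$\sup_{P\in\mathcal P}P\big(|\check V-V_0|>p^{-\eta}\sqrt{p/n}\big)\le1/4\quad\text{for all large }n.$$

**Remark 4.** Hardness assumptions of this kind have been used for learning periodic neurons [13] and for agnostic halfspace learning [14,15]. In those problems the relevant direction is hard to find. Here least squares finds it to accuracy $\tau$, and the reduction must generate the labels that reveal it. We do so with a Gaussian noise decomposition like that of Brakerski and Döttling [16].

## 4 | LEAST FAVORABLE EXAMPLES

All examples have $\Sigma=I$, so unlabeled data carry no information. Given odd functions $f_1,f_{-1}:\mathbb R^p\to[-1,1]$, let $Z\in\{-1,1\}$ satisfy $E[Z\mid X,A]=f_A(X)$, and put $Y=AZ/2$. Then $EY=c_0=0$ and
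$$b_0=\tfrac12E[X(f_1+f_{-1})(X)],\qquad V_0=\tfrac14E[(f_1+f_{-1})(X)\operatorname{sign}(b_0^TX)].\tag{2}$$
In the treated arm we take
$$f_1(X)=g(u^TX),\qquad g=\Phi-\tfrac12,\qquad u=(\sqrt{1-t^2},\,tw).$$
Here $\Phi$ is the standard normal distribution function, and $w$ has the uniform prior on the unit sphere of $\mathbb R^{p-1}$. Note that $E[\zeta g(\zeta)]=1/(2\sqrt\pi)>1/4$.

Call two priors *indistinguishable* if the resulting laws of the sample have total variation distance below $1/2$. If the values under one prior exceed those under the other by at least $\Delta$, then $\varepsilon^*\ge\Delta/2$. Otherwise, thresholding an estimator would give a test with total error at most $2\alpha\le1/2$. Below, $a_0>0$ is a small absolute constant.

### 4.1 | A Visible Jump

In the first example the control arm has a known jump. The difficulty is to tell whether the decision boundary lies on it.

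**Proposition 1.** *Let $f_{-1}(X)=\operatorname{sign}(X_1)$. The priors with $t=0$ and $t=a_0r_1$ are supported in $\mathcal P$ and indistinguishable. Their values differ by at least $r_1/C$.*

The order $r_1$ also appears in the lower bound of [4], whose model allows a vanishing linear signal. Here it arises from misspecification, with the signal bounded away from zero.

### 4.2 | A Hidden Oscillation

In the second example the control arm oscillates in a thin layer around the unknown boundary. Fix a smooth probability density $\mu$ supported in $(1,2)$, and put $\omega(s)=\int\mu(\xi)\sin(\xi s)\,d\xi$.

**Proposition 2.** *Let $p\ge n^{1/3}$, $t=\tau/2$, $\nu=12/h$ and $0<a\le a_0r_2/h$. The priors with $f_{-1}=0$ and $f_{-1}(X)=a\,\omega(\nu u^TX)$ are supported in $\mathcal P$ and indistinguishable. Their values differ by at least $ah/C$.*

Take $a=a_0r_2/h$, and note that $r_2\le Cr_1$ when $p<n^{1/3}$. The two propositions then give the lower bound in Theorem 1.

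## 5 | EXTENSIONS

### 5.1 | Smooth Imputation Functions

Li, Zhang and Zhou assume that $m$ has $q$ bounded derivatives. For an integer $q\ge1$, let $\varepsilon_q^*$ be the minimax error over the laws in $\mathcal P$ with $\max_{j\le q}\sup_s|m^{(j)}(s)|\le K$. The constant $K$ is fixed and sufficiently large in terms of $q$.

**Corollary 1.** *Under Assumption 1, for every $N$ and with constants also depending on $q$ and $K$, we have $\varepsilon_q^*\le C(n^{-1/2}+\tau^{q+1})$. If $p\ge n^{1/3}$, then $\varepsilon_q^*\ge h^{q+1}/C$.*

*Proof.* Write $R(s)=R_1(\lambda s)$, where $R_1=\operatorname{sign}-\operatorname{sign}*\kappa$. This function decays faster than any power. Its Fourier transform vanishes near zero, so all its moments vanish. A Taylor expansion of $m$ times the density of $T_0$ gives $|H(\beta_0)|\le C\lambda^{-q-1}$. Apply Lemma 1 with $\lambda=1/\rho$ to the estimator $\mathbb PY+\hat L/2$.

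For the lower bound, take $a=a_0h^q$ in Proposition 2. Then $m(s)=\frac12\{g(s/|b_0|)+a\omega(\nu s/|b_0|)\}$, where $|b_0|\ge1/8$ is the Euclidean norm. Its first $q$ derivatives are bounded in terms of $q$, and the same holds when $a=0$. ∎

Thus $\sqrt n$ accuracy is attainable when $p=O(n^{q/(q+1)})$ and impossible when $p/(n^{q/(q+1)}\log n)\to\infty$. For $q=2$, the threshold is $n^{2/3}$ up to a logarithm.

### 5.2 | Classification and Observational Studies

For a binary label $Z$, the population least-squares classifier has accuracy $\frac12+\frac12E[Z\operatorname{sign}T_0]$. Our estimator of the last expectation uses only $(X,Z)$. The hard examples have binary $Z$ and $EY=0$, and discarding $A$ cannot make them easier. Theorems 1 and 2 therefore also hold for this accuracy.

The lower bounds also apply to any observational model that contains the randomized trials in $\mathcal P$.

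## 6 | DISCUSSION

Under Assumption 1, unlabeled data do not change the order of accuracy with which the D-learning target can be evaluated. That order is set by the dimension and the number of labels. It can be polynomially better than the accuracy of the coefficient vector, although under Assumption 2 the improvement cannot be computed efficiently.

The proofs use Gaussian covariates, whereas [3] assumes bounded support. We have not established the rate for other designs or for $p>n/20$. The threshold in Corollary 1 is determined only up to a logarithmic factor.

## SUPPORTING INFORMATION

### S1 | Preliminary Bounds

The construction is equivariant under invertible linear maps of $X$, so we take $\Sigma=I$. Write $|\cdot|$ for the Euclidean norm, so that $1/8\le|b_0|\le1$. In S2–S4, $O_p(x)$ denotes a quantity bounded by $Cx$ outside an event of probability at most $\alpha/100$.

**Pilot errors.** Put $e_j=\hat\beta_j-\beta_0$. The inverse Wishart moment formulas [17] give $E\hat\Omega=I$ and $\operatorname{Var}(x^T\hat\Omega y)\le2/(n_1-p-3)$ for unit vectors $x,y$. Hence $E|\hat\Omega x|^2\le C$. Since $|Z|\le1$, we also have $\operatorname{Cov}(\bar b)\preceq I/n_1$. The decomposition $\hat\Omega\bar b-b_0=\hat\Omega(\bar b-b_0)+(\hat\Omega-I)b_0$ now gives
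$$Ee_j=0,\qquad E[e_je_j^T]\preceq(C/n)I.\tag{3}$$
Choose $M$ so that the event $\mathcal G=\{|e_1|\le\rho/2\}$ has probability at least $1-\alpha/10$.

**Moving the index.** Let $\varphi_\beta$ be the density of $\mathbf X^T\beta$. Given $\mathbf X^T\beta=s$, the component of $X$ along $b$ is $(s-c)/|b|$, and the remaining components are standard normal. For $|b|\ge1/32$ and $j=0,1,2$, it follows that
$$\varphi_\beta(s)\,E\big[|\mathbf X^T\delta|^j\mid\mathbf X^T\beta=s\big]\le C|\delta|^j.\tag{4}$$
Consequently, if $\phi$ has total variation $\mathrm{TV}(\phi)$ and $|b|\ge1/16$, then
$$E|\phi(\mathbf X^T\beta)-\phi(\mathbf X^T\beta')|\le C\,\mathrm{TV}(\phi)\,|\beta-\beta'|.\tag{5}$$
This is trivial when $|\beta-\beta'|>1/32$. Otherwise, for smooth $\phi$, differentiate along the segment and use (4) with $j=1$. The general case follows by mollification.

**Projections of a bounded function.** Let $W$ be a standard normal vector and $|f|\le1$. There is a positive semidefinite matrix $Q$ with $\operatorname{tr}Q\le1$ such that
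$$\operatorname{Var}\{E[f(W)\mid w^TW]\}\le w^TQw\quad\text{for all unit vectors }w.\tag{6}$$
To see this, let $S_k$ be the symmetric coefficient tensors in the orthonormal Hermite expansion of $f$. Their Frobenius norms satisfy $\sum_k|S_k|^2\le1$. The variance in (6) equals $\sum_{k\ge1}S_k(w,\dots,w)^2$, which is at most $\sum_{k\ge1}|S_k(w,\cdot)|^2$. The latter is a quadratic form in $w$ with trace $\sum_{k\ge1}|S_k|^2$.

### S2 | Proof of Lemma 1

Put $x=\lambda^2\rho^2$ and $D=(1+x)^2e^{x/2}$. For $0\le t\le\rho^2$, two integrations by parts in the Fourier inversion formula give
$$|\kappa_t(s)|+\lambda^{-1}|\kappa_t'(s)|\le\frac{CD\lambda}{1+\lambda^2s^2}.\tag{7}$$
We have $\psi_t'=2\kappa_t$ and $\partial_t\psi_t=-\kappa_t'$. Therefore
$$\sup|\psi_t|+\mathrm{TV}(\psi_t)\le CD,\qquad\int|\partial_t\psi_t(s)|\,ds\le CD\lambda.$$

Work on $\mathcal G$. Let $e$ be the part of $\hat b_1-b_0$ orthogonal to $b_0$, and put $t=|e|^2\le\rho^2$. The rest of $e_1$ lies in a fixed plane, so it is $O_p(n^{-1/2})$ by (3).

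By (3) and independence, inner products between slope errors of different pilots are $O_p(\sqrt p/n)$. Using $\hat\Sigma$ in place of $I$ changes the statistic defining $\hat t$ by $O_p(\tau^2n^{-1/2})$, because $\hat\Sigma$ is independent of the pilots. Clipping cannot increase the distance to $t$. Hence $\hat t-t=O_p(\tau n^{-1/2})$.

We make three successive replacements in $\hat L$.

1. Replacing $\mathbb P$ by the expectation over a new observation costs $O_p(Dn^{-1/2})$.
2. Replacing $\hat\beta_1$ by $(c_0,b_0+e)$ costs $O_p(Dn^{-1/2})$, by (5).
3. Replacing $\hat t$ by $t$ costs $O_p(D\lambda\tau n^{-1/2})$, since $T_0+e^TX$ has bounded density.

With $e$ held fixed, the remaining error is
$$\Delta(e)=E\big[Z\{\psi_t(T_0+e^TX)-\psi_0(T_0)\}\big].$$
Condition on $T_0=s$. The variable $e^TX$ is still $N(0,t)$, so the term in braces has mean zero by (1). By the Gaussian Poincaré inequality, its variance is at most $tE\psi_t'(s+\sqrt t\zeta)^2$. Using (7) and $1+y^2\le2\{1+(y+z)^2\}(1+z^2)$, its standard deviation is at most
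$$|e|\,\frac{C(1+x)D\lambda}{1+\lambda^2s^2}.$$
Apply (6) to $E[Z\mid X]$ on the hyperplane $\{T_0=s\}$. This gives a matrix $Q_s$ that does not depend on $e$. The Cauchy–Schwarz inequality and the bounded density of $T_0$ yield
$$|\Delta(e)|\le C(1+x)D\int(e^TQ_se)^{1/2}\frac{\lambda\,ds}{1+\lambda^2s^2}.$$
By (3), $E[e^TQ_se]\le C/n$ for every $s$. Thus $\Delta(e)=O_p\{(1+x)Dn^{-1/2}\}$. The lemma follows because $\lambda\tau\le\sqrt x$ and $(1+x)D\le Ce^x$. ∎

### S3 | Proof of Lemma 2

Put $y=h\ell\log\ell$. The condition $r_2<h$ means that $y<1$ and $r_2=h\sqrt y$. It implies $\tau\le\ell^{-1/2}$, so $\tau\to0$ uniformly over the admissible $p$. Since $\log\ell>1$, it also implies
$$\frac{\tau^2\log(1/h)}{r_2}=\frac{\sqrt y\log(1/h)}{\log\ell}\le\sqrt y\{2+\log(1/y)\}\le C.\tag{8}$$

The standard sample covariance bound [18] gives $|\hat\Sigma-I|_{\rm op}=O_p(\tau)$. Condition on $\hat\beta_1$ and $\hat\Sigma$, and assume that this bound and $\mathcal G$ hold. For large $n$, the ball $B$ contains $\beta_0$. Each of its points lies within Euclidean distance $2\rho$ of $\hat\beta_1$ and has slope norm at least $1/16$.

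Recall that $R(s)=R_1(\lambda s)$, where $R_1$ is fixed, has bounded variation and decays faster than any power.

**Step 1: uniform deviation.** Let $\delta=h/\log(1/h)$. The ball $B$ has a Euclidean $\delta$-net with log-cardinality at most $Cp\Lambda$, where $\Lambda=\log\{\ell\log(1/h)\}$. By (4), $ER(\mathbf X^T\beta)^2\le Ch$ on $B$. Bernstein's inequality bounds the expected maximum of $|\hat H-H|$ over the net by $C(\tau\sqrt{h\Lambda}+\tau^2\Lambda)$.

Next consider the functions $Z\{R(\mathbf X^T\beta)-R(\mathbf X^T\beta')\}$ with $\beta,\beta'\in B$ and $|\beta-\beta'|\le\delta$. They are bounded, and their second moments are at most $C\delta$ by (5). The function $R$ is a difference of two bounded monotone functions. The Vapnik–Chervonenkis bounds of [19, Section 2.6] therefore give this class uniform $L_2$ covering numbers at most $(C/x)^{Cp}$ at radius $x$. For a class with these three properties, [20, Corollary 5.1] bounds the expected supremum of $|\mathbb P-E|$ by
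$$C\{\tau\sqrt{\delta\log(1/\delta)}+\tau^2\log(1/\delta)\}.$$
Since $\Lambda\le C\log(1/h)$, the two bounds give
$$E\sup_B|\hat H-H|\le C\{\tau\sqrt{h\Lambda}+\tau^2\log(1/h)\}.$$
The second term is at most $Cr_2$ by (8). If $p\ge n^{1/3}$, then $\Lambda\le C\log\ell$ and the first term is at most $Cr_2$. Otherwise it is at most $C\tau^{3/2}\sqrt{\log n}\le Cr_1$.

**Step 2: a subspace that approximates $H$.** For a subspace $F$ containing $\hat b_1$, let $P_F$ be the Euclidean projection. Define
$$f_F=E[Z\mid P_FX],\qquad H_F(\beta)=E[f_FR(\mathbf X^T\beta)].$$
Introduce a weight concentrated near the pilot boundary, and the associated energy:
$$U=\{1+(\mathbf X^T\hat\beta_1)^2/\rho^2\}^{-1},\qquad\mathcal E(F)=E[Uf_F^2].$$
By (4), $\mathcal E(F)\le EU\le C\rho$. For $\beta\in B$, write $\hat\beta_1=\beta+(\hat\beta_1-\beta)$ and apply (4) with $j=0,2$. Since $\lambda\rho\ge1/2$,
$$E[R(\mathbf X^T\beta)^2/U]\le C\int R(s)^2(1+s^2/\rho^2)\,ds\le C\rho.$$
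Let $F'=F+\operatorname{span}(b)$, so that $H(\beta)=H_{F'}(\beta)$. The weight $U$ is a function of $P_FX$, so $E[U(f_{F'}-f_F)^2]=\mathcal E(F')-\mathcal E(F)$. By the Cauchy–Schwarz inequality,
$$|H(\beta)-H_F(\beta)|^2\le C\rho\{\mathcal E(F')-\mathcal E(F)\}.$$

Start with $F=\operatorname{span}(\hat b_1)$. Whenever some $\beta\in B$ has $|H(\beta)-H_F(\beta)|>C_1\rho/\sqrt d$, replace $F$ by $F'$. Each replacement raises the energy by more than $C_1^2\rho/(Cd)$. For large $C_1$, the process therefore stops after fewer than $d$ replacements. The final subspace has dimension at most $d$ and satisfies
$$\sup_B|H-H_F|\le C_1\rho/\sqrt d\le Cr_1.$$

The variable $(b-P_Fb)^TX$ is Gaussian and independent of $P_FX$. Hence $H_F(\beta)$ depends only on $\Pi_F\beta=(c,P_Fb,|b-P_Fb|)$. Given $\beta,\beta'\in B$, rotate $b'-P_Fb'$ within $F^\perp$ until it points along $b-P_Fb$. This leaves $H_F(\beta')$ unchanged and makes the distance between the two parameters equal to $|\Pi_F\beta-\Pi_F\beta'|$. By (5), there is an absolute constant $C_0$ with
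$$|H(\beta)-H(\beta')|\le C_0|\Pi_F\beta-\Pi_F\beta'|+Cr_1\qquad(\beta,\beta'\in B).\tag{9}$$

**Step 3: passing to the sample geometry.** If $x\perp F$ and $z=\hat P_Fx$, then $z^T\hat\Sigma z=z^T(\hat\Sigma-I)x$. Thus $|\hat P_F-P_F|_{\rm op}\le C\tau$.

Because $\hat b_1\in F$, distances between summaries do not change when $\hat\beta_1$ is subtracted from both arguments. The arguments then have norm at most $2\rho$. It follows that $|\Pi_F\beta-\Pi_F\beta'|$ and $\|\hat\Pi_F\beta-\hat\Pi_F\beta'\|$ differ by at most $C\tau^2$ on $B$. Together with (8), (9) and Step 1, this gives $J(F)\le C(r_1+r_2)$. The same bound holds for the minimizer $\hat F$. ∎

### S4 | Proof of the Upper Bound in Theorem 1

We have $\mathbb PY-EY=O_p(n^{-1/2})$. Since $e^{\lambda^2\rho^2}=(8p)^{1/4}$, Lemma 1 bounds the error of $\hat L$ by $Cr_1$. Also $|H(\beta_0)|\le C\int|R|\le Ch$. This settles the case $r_2=h$. As $r_1\le Ch$, it also proves the claim about omitting $\tilde H$ in Section 3.

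Suppose $r_2<h$. The pilots $\hat\beta_2,\hat\beta_3$ are independent of $(\hat F,\hat\Sigma)$. On the event used in S3, the bound (3) remains valid in $\hat\Sigma$-orthonormal coordinates. The first two components of $\hat\pi$ therefore have error $O_p(\sqrt{d/n})=O_p(r_1)$.

Put $z=\|b_0-\hat P_{\hat F}b_0\|$. By (3), the inner product in the last component equals $z^2+O_p(zn^{-1/2}+r_1^2)$. We use
$$|\sqrt{x_+}-z|\le\min\{|x-z^2|/z,\ |x-z^2|^{1/2}\},$$
taking the first bound if $z\ge r_1$ and the second otherwise. This shows that $\|\hat\pi-\hat\Pi_{\hat F}\beta_0\|=O_p(r_1)$.

Since $\beta_0\in B$, the definitions of $\tilde\beta$ and $J$ give
$$|\tilde H-H(\beta_0)|\le J(\hat F)+2C_0\|\hat\pi-\hat\Pi_{\hat F}\beta_0\|+\sup_B|\hat H-H|+C/n.$$
Lemma 2 completes the proof. ∎

### S5 | Proofs of Propositions 1 and 2

Both proofs use the second moment method for mixtures [21]. Let $u_0$ be the first coordinate vector.

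*Proof of Proposition 1.* By (2), $b_0=u/(4\sqrt\pi)+u_0/\sqrt{2\pi}$. Its norm exceeds $1/8$, and its angle $\vartheta$ with $u_0$ is at least $t/4$. Moreover,
$$V_0\le\tfrac14\{E|g(\zeta)|+1-2\vartheta/\pi\},$$
with equality when $t=0$. This proves the separation.

Let $u,u'$ be independent draws from the prior with $t=a_0r_1$. The chi-square divergence from the law with $t=0$ satisfies $1+\chi^2=E(1+\Gamma)^n$, where
$$\Gamma=\frac12E_X\frac{\{g(u^TX)-g(X_1)\}\{g(u'^TX)-g(X_1)\}}{1-g(X_1)^2}.$$
Given $X_1$, each factor in the numerator has mean at most $Ct^2(1+|X_1|)$ in absolute value and variance at most $t^2$. The factors are functions of two Gaussian variables with correlation $w^Tw'$. Their Hermite expansions bound their covariance by $t^2|w^Tw'|$. Since $|g|\le1/2$, we obtain $\Gamma\le C(t^4+t^2|w^Tw'|)$, and so
$$1+\chi^2\le E\exp\{Ca_0^4p/n+Ca_0^2\sqrt p\,|w^Tw'|\}.$$
The variable $\sqrt p\,w^Tw'$ is sub-Gaussian uniformly in $p$. Hence $\chi^2<1$ for small $a_0$, and the total variation distance is below $1/2$. ∎

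*Proof of Proposition 2.* For $x\ge1$, we have $E[\zeta\sin(x\zeta)]=xe^{-x^2/2}>0$ and
$$E[\sin(x\zeta)\operatorname{sign}\zeta]=\sqrt{2/\pi}\,e^{-x^2/2}\int_0^xe^{s^2/2}ds\ge\frac1{4x}.\tag{10}$$
Under both priors, $b_0$ is therefore a positive multiple of $u$ with norm above $1/8$. The values differ by at least $a/(32\nu)$.

Let $\mathcal D$ consist of all treatment assignments and all observations in the treated arm. The pair $(w,\mathcal D)$ has the same law under both priors. Let $L_w$ be the likelihood ratio of $\mathcal D$ against the direction $u_0$. One observation contributes a chi-square divergence of at most $t^2$, so $E_{u_0}L_w^2\le e^{nt^2}=e^{p/4}$.

Let $\phi$ be the posterior density of $w$ with respect to the uniform probability measure $dw$. Then
$$E\Big(\int\phi^2dw\Big)^{1/2}=E_{u_0}\Big(\int L_w^2\,dw\Big)^{1/2}\le e^{p/8}.$$
With probability at least $0.9$, the $L_2$ norm of $\phi$ is at most $10e^{p/8}$. Fix such a $\mathcal D$. Let $w,w'$ be independent posterior draws, and put $D=|w-w'|$. A spherical cap of chordal radius $x\le1$ has measure at most $x^{p-2}$. The Cauchy–Schwarz inequality gives
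$$P(D\le x\mid\mathcal D)\le10e^{p/8}x^{(p-2)/2}.\tag{11}$$

Under the first prior, the control outcomes are fair signs independent of everything else. The conditional chi-square divergence between the two laws of the control data thus satisfies
$$1+\chi^2\le E[e^{n|\Gamma|}\mid\mathcal D],\qquad\Gamma=a^2E_X[\omega(\nu u^TX)\omega(\nu u'^TX)].$$
Put $\varrho=u^Tu'=1-t^2D^2/2\ge0$. The Gaussian characteristic function gives
$$|E\sin(\nu\xi u^TX)\sin(\nu\xi'u'^TX)|\le\frac12\sum_\pm\exp\Big[-\frac{\nu^2}2\{(\xi'\pm\varrho\xi)^2+(1-\varrho^2)\xi^2\}\Big].$$
Integrate against $\mu(\xi')\mu(\xi)$, using $\xi\ge1$ and $1-\varrho^2\ge t^2D^2/2$. This yields $|\Gamma|\le Ca^2\nu^{-1}e^{-9\ell D^2}$. Since $a^2\le a_0^2h\ell\log\ell$ and $nh^2\ell=p$, for small $a_0$ we have
$$n|\Gamma|\le\tfrac1{16}\,p\log\ell\;e^{-9\ell D^2}.$$
We split the expectation into three ranges and use (11).

- The range $D\ge1/2$ contributes at most $\exp\{p\log\ell/(8p)^2\}=1+o(1)$.
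- On $\ell^{-1/4}<D<1/2$, we have $n|\Gamma|\le p/16$. This range has probability at most $20e^{-p/5}$ and contributes $o(1)$.
- The range $D\le\ell^{-1/4}$ contributes at most $10e^{p/8}\ell^{p/16-(p-2)/8}=o(1)$.

These limits are uniform because $p\ge n^{1/3}$. Hence $\chi^2=o(1)$, and the unconditional total variation distance is at most $0.1+o(1)$. ∎

### S6 | Proof of Theorem 2

Suppose such an estimator exists, and consider an instance of the problem in Assumption 2 in dimension $k$. Take $n=k^j$ for a fixed integer $j\ge\eta^{-2}$, so that $k\le p^\eta$. Put $p'=p-1$. We turn the instance into a trial with $n$ subjects.

**Step 1: a Gaussian secret.** Draw $\varrho$ with the law of the length of an $N(0,144kI_{p'}/p')$ vector. With probability $1-o(1)$, $\varrho\ge6\sqrt k$. Append $p'-k$ fresh standard normal coordinates to each $G_i$. Add $(\varrho^2-36k)^{1/2}$ times the first new coordinate to $\Theta_i$. Then apply one uniformly random orthogonal matrix to all the $G_i$.

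Up to total variation $o(1)$, the planted case now has a secret $\mathbf s\sim N(0,144kI_{p'}/p')$. The null case remains null. There we let $\mathbf s$ be an independent vector with this law, used only in the analysis.

**Step 2: the index.** Choose $\nu$ so that $\mathbf s/\nu\sim N(0,I/(18n))$. Then $1\le\nu\le C\sqrt k/\tau$. Draw $y\sim N(0,I/(18n))$ independently, and put
$$\theta=y+\mathbf s/\nu,\qquad\theta'=y-\mathbf s/\nu.$$
These are independent $N(0,I/(9n))$ vectors whose sum $2y$ is known. For $X=(X_1,G)$, define $T=X_1+\theta^TG$. Assign the $n$ treatments at random.

**Step 3: the control arm.** For each control subject, take a pair $(G,\Theta)$ and a fresh standard normal $X_1$. Draw $Z\in\{-1,1\}$ with mean $\sin(\nu X_1+\nu y^TG+\Theta)$. Given $(X,y,\mathbf s)$, its mean is $e^{-1/2}\sin(\nu T)$ in the planted case and zero in the null case. The law of the control data thus depends on $(\theta,\theta')$ only through $\theta$.

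**Step 4: the treated arm.** Draw fresh standard normal covariates, with first column $\mathbf x_1$ and remaining columns $\mathbf G$. With probability $1-o(1)$, $|\mathbf G|_{\rm op}\le3\sqrt n$. Compute
$$W=\mathbf x_1+2\mathbf Gy+W',\qquad W'\sim N\big(0,\ I-\mathbf G\mathbf G^T/(9n)\big).$$
Then $W=(\mathbf x_1+\mathbf G\theta)+(\mathbf G\theta'+W')$. Given $\theta$, the covariates and the control data, the second term is $N(0,I)$. Draw $Z_i\in\{-1,1\}$ with mean $\operatorname{sign}(W_i)/2$. These labels are conditionally independent with means $g(T_i)$. In both arms, set $Y=AZ/2$.

**Step 5: the test.** Up to total variation $o(1)$, the data given $\theta$ are an independent sample from a law of the form in Section 4. It has $f_1=g(T)$, and $f_{-1}$ is zero in the null case and $e^{-1/2}\sin(\nu T)$ in the planted case.

Put $\sigma^2=1+|\theta|^2$. In both cases $b_0$ is a positive multiple of $(1,\theta)$, with $|b_0|\ge\frac12E[\zeta g(\sigma\zeta)]>1/8$. Both laws therefore belong to $\mathcal P$.

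The null value is $\frac14E|g(\sigma\zeta)|=\arctan(\sigma)/(4\pi)$. Since $\sigma^2=1+p'/(9n)+O_p(\sqrt p/n)$, this equals a known number $v_*$ up to $O_p(\tau n^{-1/2})$. By (10), the planted value exceeds the null value by at least $1/(30\nu)$ with probability $1-o(1)$.

Finally, $1/\nu\ge\tau p^{-\eta/2}/C$, which is of larger order than both $\tau p^{-\eta}$ and $\tau n^{-1/2}$. Declaring the instance planted when $\check V>v_*+1/(60\nu)$ is therefore correct with probability at least $3/4-o(1)$ in each case. The procedure runs in time polynomial in $k$, contradicting Assumption 2. ∎
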